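# A Short Proof of the Pointwise Rates of the Transformed Flat-top Series Density Estimator, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

The transformed flat-top series estimator of a density with $r\ge2$ continuous derivatives on $[0,1]$ is considered. The main theorem of Wang and Politis (2022) concerns an infinitely differentiable flat-top function and a transformation parameter estimated to within $O_p(h^2)$. It states that the error is $O_p((nh)^{-1/2}+h^r)$ at interior points and $O_p((nh)^{-1/2}+h^2)$ at the endpoints. We write the estimator in kernel form and obtain both rates from one integration by parts and Taylor's formula.

Two hypotheses have to be made explicit. For $r\ge3$, the interior rate is proved for transformations with $r+1$ uniformly bounded derivatives, which covers polynomial families of bounded degree. The endpoint rate is proved when the limiting transformed density has equal values and equal slopes at the two endpoints. Counterexamples show that the theorem is false if either the extra smoothness or the equality of slopes is omitted.

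**Keywords:** Density Estimation; Boundary Bias; Flat-top Kernel; Data-dependent Transformation.

**AMS Subject Classification:** 62G07; 62G20.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $[0,1]$ that has $r\ge2$ continuous derivatives, one-sided at the endpoints. Let $h=h_n\to0$ be a non-random bandwidth. A kernel estimator with a symmetric kernel is inconsistent at any endpoint where $f$ is positive.

One remedy is to transform the data before smoothing. Wand, Marron, and Ruppert (1991) studied transformation kernel estimators, and Marron and Ruppert (1994) used an estimated parametric transformation to reduce boundary bias. Ruppert and Cline (1994) and Hössjer and Ruppert (1995) analysed transformations that are estimated nonparametrically. Politis (2001) introduced the flat-top series estimator, which exploits all the smoothness of a periodic density; see Tsuruta (2026) for recent work on circular data.

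Wang and Politis (2022), hereafter WP, combined the two methods. Their main result, Theorem 4.5, gives the pointwise rates of the combined estimator. They outline its proof by reference to four results:

- a bound on the supremum of the stochastic error (their Theorem 3.4 and Corollary 3.5);
- an estimate of Fourier partial sums near a corner (their Lemma 3.13);
- a description of the Gibbs phenomenon from Hewitt and Hewitt (1979);
- a theorem of Gottlieb and Shu (1997) on filtered Fourier series.

We know of no other proof. Our numbering and comparisons refer to the main text of WP's accepted manuscript, whose appendix was not available to us.

In this paper we give a proof that needs none of these four results. The main difficulty is that the transformation is computed from the sample being smoothed, so a variance calculation for a fixed transformation does not apply. We integrate by parts on the scale of the original data. This bounds the stochastic error at a point, for all transformations at once, by a single random variable whose mean is controlled by a binomial variance. The bias then follows from Taylor's formula, in the same way at interior points and at endpoints.

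The theorem cannot be proved exactly as printed, for two reasons. First, WP assume only three derivatives of the transformation. This suffices for $r=2$ but not for $r\ge3$, where we assume $r+1$ uniformly bounded derivatives. Second, the endpoint rate holds under WP's original requirement that the transformed density match at the endpoints in both value and slope, but it can fail under their later relaxation to values alone. We prove both rates with these two points corrected, and give a counterexample for each point.

The tools are classical. Integration by parts against the empirical distribution function goes back to Nadaraya (1965), and its use with local increments to Stute (1982). The wrapped form of a flat-top kernel appears in Politis (2001). The vanishing-moment argument is that of Parzen (1962) and Bartlett (1963), and Tadmor (2007) surveys its counterpart for Fourier filters. What we add is the observation that the local integration by parts disposes of the estimated transformation. It thereby avoids the entropy bounds and maximal inequalities often used for data-dependent smoothers, as in Einmahl and Mason (2005).

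Section 2 defines the estimator and recalls WP's statement. Section 3 presents two lemmas and the theorem. Section 4 gives the counterexamples, and Section 5 concludes. The proofs are collected in the Appendix.

## 2. Background on Flat-top Series and Transformations

Throughout, $\|p\|_k=\max_{0\le j\le k}\sup_{[0,1]}|p^{(j)}|$, and integrals without limits are over $\mathbb R$.

### 2.1. Review of Flat-top Series

Let $\omega$ be a real, even, infinitely differentiable function that equals $1$ near the origin and vanishes outside $[-1,1]$. The function of McMurry and Politis (2004), used by WP, is an example with $0\le\omega\le1$. Put

$$K(t)=\int\omega(s)e^{2\pi ist}\,ds,\qquad K_h(t)=\frac1hK\Big(\frac th\Big),\qquad \kappa=\int_0^\infty tK(t)\,dt .$$

The kernel $K$ is real and even, and $K$ and $K'$ decay faster than any power. Differentiating the inversion formula $\omega(s)=\int K(t)e^{-2\pi ist}dt$ at $s=0$ gives

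$$\int K(t)\,dt=1,\qquad \int t^jK(t)\,dt=0\quad(j\ge1).\tag{1}$$

We also have Poisson's formula

$$\sum_{s\in\mathbb Z}\omega(hs)e^{2\pi ist}=\sum_{m\in\mathbb Z}K_h(t+m),\tag{2}$$

because both sides are continuous, have period one, and have Fourier coefficients $\omega(hs)$.

For a continuous function $p$ on $[0,1]$, let $\tilde p$ be its extension with period one; the values of $\tilde p$ at the integers play no role. Define

$$S_hp(y)=\int_0^1\sum_{m\in\mathbb Z}K_h(v+m-y)\,p(v)\,dv=\int K(t)\,\tilde p(y+ht)\,dt .\tag{3}$$

### 2.2. Review of the Transformed Estimator

As in WP, a *transformation* is a continuously differentiable map $g$ of $[0,1]$ onto itself with $g'>0$. The density $p_g$ of $g(X_1)$ satisfies

$$f(x)=g'(x)\,p_g(g(x)).\tag{4}$$

The flat-top series estimator of $p_g$ is

$$\hat p_g(y)=\sum_{s\in\mathbb Z}\omega(hs)e^{-2\pi isy}\,\frac1n\sum_{j=1}^ne^{2\pi is\,g(X_j)}=\frac1n\sum_{j=1}^n\sum_{m\in\mathbb Z}K_h\big(g(X_j)+m-y\big),\tag{5}$$

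where the second equality is (2). The transformed estimator of $f$ is

$$\hat f(x;g)=g'(x)\,\hat p_g(g(x)).$$

The transformation is taken from a family $\{g_\theta:\theta\in\Theta\}$, with $\Theta\subset\mathbb R^d$, and we write $p_\theta$ for $p_{g_\theta}$. A target value $\theta_0\in\Theta$ is estimated by a $\Theta$-valued statistic $\theta_n$, which may depend on the whole sample. The following is WP's Condition 3.2.

**CONDITION 2.1** Every $g_\theta$ is a transformation in $C^3[0,1]$, and $\|g_\theta-g_{\theta_0}\|_3\le L\|\theta-\theta_0\|$ for some constant $L$.

### 2.3. The Theorem of Wang and Politis

WP first choose $\theta_0$ to satisfy the two equations

$$p_{\theta_0}(0)=p_{\theta_0}(1),\tag{6}$$

$$p_{\theta_0}'(0)=p_{\theta_0}'(1),\tag{7}$$

which form their target (13). In their Section 4 they relax this to (6) alone, their target (27).

Their Theorem 4.5 assumes Condition 2.1, $f\in C^r[0,1]$, $f(0)\ne f(1)$ and $\theta_n=\theta_0+O_p(h^2)$. Its conclusions are

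$$\hat f(x;g_{\theta_n})=f(x)+O_p\Big(\frac1{\sqrt{nh}}+h^r\Big)\qquad\text{for each }x\in(0,1),\tag{8}$$

$$\hat f(x;g_{\theta_n})=f(x)+O_p\Big(\frac1{\sqrt{nh}}+h^2\Big)\qquad\text{for }x\in\{0,1\}.\tag{9}$$

We treat both choices of target by keeping track of the difference of slopes

$$J=p_{\theta_0}'(0)-p_{\theta_0}'(1).$$

## 3. Pointwise Rates of the Transformed Estimator

The first lemma controls the stochastic error. The variable $Z$ in it does not depend on $g$, so $g$ may be chosen after seeing the data.

**LEMMA 3.1** *Fix $x\in[0,1]$, $n$ and $h$. There is a random variable $Z\ge0$ with $\mathrm EZ\le C\sqrt{\|f\|_0/(nh)}$, where $C$ depends only on $\omega$, such that almost surely*

$$\big|\hat p_g(g(x))-S_hp_g(g(x))\big|\le M^3Z$$

*simultaneously for all $M\ge1$ and all transformations $g$ with $1/M\le g'\le M$.*

The second lemma controls the bias.

**LEMMA 3.2** *Let $p\in C^k[0,1]$ with $k\ge2$.*

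*(i) If $0<\delta\le y\le1-\delta$, then $|S_hp(y)-p(y)|\le C\|p\|_k\,h^k$, where $C$ depends only on $\omega$, $k$ and $\delta$.*

*(ii) If $y\in\{0,1\}$, then, with $C$ depending only on $\omega$,*

$$\Big|S_hp(y)-\frac{p(0)+p(1)}2-\kappa h\{p'(0)-p'(1)\}\Big|\le C\|p\|_2\,h^2 .$$

By (4), $r$ derivatives of $p_g$ involve $r+1$ derivatives of $g$. This leads to the next condition.

**CONDITION 3.3** For all $\theta\in\Theta$ near $\theta_0$, we have $g_\theta\in C^{r+1}[0,1]$, with $\|g_\theta\|_{r+1}$ bounded uniformly in $\theta$.

For $r=2$ this follows from Condition 2.1. It also follows from Condition 2.1 for every $r$ when the $g_\theta$ are polynomials of bounded degree, as in WP's Section 5.1, because all norms on a finite-dimensional space are equivalent.

**THEOREM 3.4** *Let $f\in C^r[0,1]$ with $r\ge2$, let $h\to0$, and assume Condition 2.1. Suppose that $\theta_n\to\theta_0$ in probability.*

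*(i) If Condition 3.3 holds, then (8) holds.*

*(ii) If (6) holds and $\theta_n=\theta_0+O_p((nh)^{-1/2}+h^2)$, then for $x\in\{0,1\}$,*

$$\hat f(x;g_{\theta_n})=f(x)+\kappa J\,g_{\theta_0}'(x)\,h+O_p\Big(\frac1{\sqrt{nh}}+h^2\Big).\tag{10}$$

*In particular, if (7) holds as well, then (9) holds.*

**REMARK 3.5** WP's assumption $\theta_n=\theta_0+O_p(h^2)$ implies both of our assumptions on $\theta_n$, and their assumption $f(0)\ne f(1)$ is not needed. Part (i) requires neither a rate for $\theta_n$ nor any matching at the endpoints. Condition 3.3 is used only to bound $\|p_\theta\|_r$ near $\theta_0$. Such smoothness is also implicit in WP's argument, which applies to $p_{\theta_n}$ a lemma (their Lemma 4.1) stated for functions that are piecewise $C^{r+1}$.

**REMARK 3.6** Independence enters only through the variance bound (A2). Suppose instead that the sample is strictly stationary and $\phi$-mixing with $\sum_k\phi(k)<\infty$. The covariance of $1\{X_1\in I\}$ and $1\{X_{1+k}\in I\}$ is then at most $\phi(k)\mathrm P(X_1\in I)$ in absolute value. So (A2) holds with the extra factor $1+2\sum_k\phi(k)$, and Theorem 3.4 is unchanged.

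## 4. Discussion of the Hypotheses

Nothing in this section is needed for the proof of Theorem 3.4. We assume here that $\omega\le1$, as is true of WP's choice.

### 4.1. Smoothness of the Transformation

If Condition 3.3 is omitted, Theorem 3.4(i) still applies with $r=2$. The exponent $2$ cannot then be improved, however smooth $f$ is.

**PROPOSITION 4.1** *Let $f(x)=x+\frac12$ and $0<\varepsilon<1$. There are a transformation $g\in C^3[0,1]$, a point $x_0\in(0,1)$ and a constant $a>0$ such that the one-member family $\{g\}$ satisfies Condition 2.1, (6) and (7), while*

$$\hat f(x_0;g)-f(x_0)\le-a\,h^{2+\varepsilon}+O_p\big((nh)^{-1/2}\big).$$

*Hence (8) fails for every $r\ge3$ when $h=n^{-1/(2r+1)}$, even though $\theta_n=\theta_0$.*

### 4.2. Matching of the Slopes

A corner in the extended density is known to cause first-order bias for the reflection method; see Marron and Ruppert (1994). Colbrook, Botev, Kuritz, and MacNamara (2018, Theorem 5) find a similar effect of unequal endpoint slopes for a diffusion estimator. The infinite order of $K$ does not remove this effect.

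**PROPOSITION 4.2** *We have $\kappa\ge1/(2\pi^2)$. Consequently, under the assumptions of Theorem 3.4(ii), the rate (9) holds if and only if $J=0$ or $nh^3$ is bounded.*

**REMARK 4.3** The case $J\ne0$ occurs for WP's quadratic family $g_\theta(x)=\theta x^2+(1-\theta)x$, $|\theta|<1$. Take $f(x)=\frac34(1+x^2)$, for which their formula (31) gives $\theta_0=\frac13$. By (4),

$$p_{\theta_0}(g_{\theta_0}(x))=\frac{9(1+x^2)}{8(1+x)},\qquad p_{\theta_0}'(g_{\theta_0}(x))=\frac{27(x^2+2x-1)}{16(1+x)^3}.$$

Thus (6) holds, but $J=-135/64$. With $\theta_n=\theta_0$ and $h=n^{-1/5}$, the endpoint error has exact order $n^{-1/5}$, whereas (9) would give $O_p(n^{-2/5})$.

## 5. Conclusion

The pointwise rates of the transformed flat-top series estimator follow from a binomial variance and Taylor's formula. Within WP's parametric setting, the interior rate holds for any consistent $\theta_n$, provided that the transformations have $r+1$ uniformly bounded derivatives. The endpoint rate holds when values and slopes match at $\theta_0$ and $\theta_n$ converges at least at that rate. If only the values match, the first-order term in (10) remains.

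## Appendix A. Proof of the Main Result

### Proof of Lemma 3.1

Let $F_n$ and $F$ be the empirical and true distribution functions. Almost surely $D=F_n-F$ vanishes at $0$ and $1$, and we extend it from $[0,1]$ to $\mathbb R$ with period one. Extend $g$ continuously by $g(u+1)=g(u)+1$, and put $\psi(u)=K_h(g(u)-g(x))$.

By (3)–(5), $\hat p_g(g(x))$ and $S_hp_g(g(x))$ are the integrals of $\sum_m\psi(u+m)$ over $[0,1]$ against $dF_n$ and $dF$, respectively. Therefore

$$\hat p_g(g(x))-S_hp_g(g(x))=\int\psi\,dD=-\int\psi'(u)\{D(u)-D(x)\}\,du .\tag{A1}$$

The integration by parts is valid because $\psi$ is Lipschitz, $\psi$ and $\psi'$ decay rapidly, and $D$ has variation at most $2$ on each period.

Choose $A$ with $|K'(t)|\le A/(1+t^2)$. Since $g'\le M$ and $|g(u)-g(x)|\ge|u-x|/M$, for almost every $v$ we have

$$|\psi'(x+hv)|\le\frac{AM}{h^2(1+v^2/M^2)}\le\frac{AM^3}{h^2(1+v^2)}.$$

So (A1) is at most $M^3Z$ in absolute value, where

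$$Z=\frac Ah\int\frac{|D(x+hv)-D(x)|}{1+v^2}\,dv$$

involves neither $g$ nor $M$.

Up to sign, $D(u)-D(x)$ is the centred proportion of observations in an arc of the circle $\mathbb R/\mathbb Z$ of length at most $|u-x|$, since whole turns contribute zero. The binomial variance gives

$$\mathrm E\{D(u)-D(x)\}^2\le\|f\|_0\,|u-x|/n .\tag{A2}$$

By Tonelli's theorem and the Cauchy–Schwarz inequality,

$$\mathrm EZ\le A\sqrt{\frac{\|f\|_0}{nh}}\int\frac{|v|^{1/2}}{1+v^2}\,dv,$$

and the last integral is finite. ∎

### Proof of Lemma 3.2

If a function $T$ satisfies $|\tilde p(y+t)-T(t)|\le B|t|^k$ for almost all real $t$, then by (3),

$$\Big|S_hp(y)-\int K(t)T(ht)\,dt\Big|\le Bh^k\int|t|^k|K(t)|\,dt .\tag{A3}$$

(i) Take $T(t)=\sum_{j<k}p^{(j)}(y)t^j/j!$. The required bound holds with $B=C(k,\delta)\|p\|_k$. For $|t|<\delta$ this is Taylor's formula. For $|t|\ge\delta$ it holds because $\tilde p$ is bounded and $T$ has degree less than $k$. By (1), $\int K(t)T(ht)\,dt=p(y)$.

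(ii) Apply (A3) with $k=2$, taking $T(t)=p(0)+p'(0)t$ for $t>0$ and $T(t)=p(1)+p'(1)t$ for $t<0$. The required bound holds with $B=3\|p\|_2$, by the one-sided Taylor formulas for $|t|<1$ and by the triangle inequality for $|t|\ge1$. Since $K$ is even,

$$\int K(t)T(ht)\,dt=\frac{p(0)+p(1)}2+\kappa h\{p'(0)-p'(1)\}.\qquad∎$$

### Proof of Theorem 3.4

By Condition 2.1 there are $M\ge1$ and a neighbourhood $U$ of $\theta_0$ in $\Theta$ on which $g_\theta'\ge1/M$ and $\|g_\theta\|_3\le M$. Differentiating (4) gives

$$p_\theta^{(j)}(g_\theta(u))=\Big(\frac1{g_\theta'(u)}\frac d{du}\Big)^j\frac{f(u)}{g_\theta'(u)}.\tag{A4}$$

The right side is a polynomial in $1/g_\theta'$, $g_\theta'',\dots,g_\theta^{(j+1)}$ and $f,\dots,f^{(j)}$. Hence $\|p_\theta\|_2$ is bounded on $U$. Under Condition 3.3, so is $\|p_\theta\|_r$, after shrinking $U$.

We may work on the event $\{\theta_n\in U\}$, whose probability tends to one. Write $\theta=\theta_n$ and $y=g_\theta(x)$. By (4) and Lemma 3.1,

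$$\hat f(x;g_\theta)-f(x)=g_\theta'(x)\{S_hp_\theta(y)-p_\theta(y)\}+R,\qquad|R|\le M^4Z,\tag{A5}$$

and $Z=O_p((nh)^{-1/2})$ by Markov's inequality.

(i) If $x\in(0,1)$, then $y\in[\delta,1-\delta]$ with $\delta=\min(x,1-x)/M$. By Lemma 3.2(i), the first term on the right of (A5) is $O(h^r)$, uniformly on $U$. This proves (8).

(ii) Every $g_\theta$ fixes $0$ and $1$, so now $y=x$. By Condition 2.1 and (A4) with $j=0,1$, each of $p_\theta(0)$, $p_\theta(1)$, $p_\theta'(0)$, $p_\theta'(1)$ and $g_\theta'(x)$ differs from its value at $\theta_0$ by $O(\|\theta-\theta_0\|)$. By (6) and Lemma 3.2(ii), the first term on the right of (A5) is therefore

$$\kappa J\,g_{\theta_0}'(x)\,h+O(h^2+\|\theta-\theta_0\|),$$

uniformly on $U$. The assumed rate for $\theta_n$ gives (10). ∎

## Appendix B. Proofs for the Counterexamples

### Proof of Proposition 4.1

Let

$$p(y)=1+\frac12\sum_{s\ge1}s^{-3-\varepsilon}\cos\{2\pi s(y-\tfrac12)\}.$$

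This function has period one and two continuous derivatives. It integrates to one over $[0,1]$, and it is positive because $\sum s^{-3}<2$.

Let $G(y)=\int_0^yp$ and $g=G^{-1}\circ F$. Since $f$ is smooth and positive, $g$ is a transformation in $C^3[0,1]$, and $p_g=p$. So Condition 2.1, (6) and (7) hold.

By (3), $S_h$ multiplies the $s$th term of the series by $\omega(hs)$. Since $\omega\le1$ and $\omega$ vanishes on $[1,\infty)$, for $h\le1$ we get

$$S_hp(\tfrac12)-p(\tfrac12)=-\frac12\sum_{s\ge1}\frac{1-\omega(hs)}{s^{3+\varepsilon}}\le-\frac12\int_{2/h}^\infty\frac{ds}{s^{3+\varepsilon}}=-\frac{(h/2)^{2+\varepsilon}}{2(2+\varepsilon)}.$$

The stated inequality follows from (A5) at $x_0=g^{-1}(\frac12)$. If $r\ge3$ and $h=n^{-1/(2r+1)}$, then $(nh)^{-1/2}=h^r=o(h^{2+\varepsilon})$. The error divided by $(nh)^{-1/2}+h^r$ therefore tends to $-\infty$ in probability. ∎

### Proof of Proposition 4.2

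Multiply the identity $\pi^2|t|=\int_0^\infty(1-\cos2\pi st)\,s^{-2}ds$ by $K(t)$ and integrate. Fubini's theorem applies because $\int|tK(t)|\,dt<\infty$, and it gives

$$2\pi^2\kappa=\int_0^\infty\frac{1-\omega(s)}{s^2}\,ds\ge\int_1^\infty\frac{ds}{s^2}=1.$$

If $J=0$, then (10) is (9). If $J\ne0$, then (10) shows that (9) is equivalent to $h=O((nh)^{-1/2}+h^2)$. Since $h\to0$, this holds exactly when $nh^3$ is bounded. ∎
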